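# THE EXACT PRICE OF HETEROGENEITY FOR MASSIVE DATA

Claude

*Autonomous unpublished manuscript*

Suppose that $s$ sub-populations of size $n$ follow varying coefficient models with a common intercept function and unrelated slope functions. Existing "oracle rules" say that the unknown slopes cost nothing when $s$ grows slowly. This paper determines what they cost for all $n$ and $s$. Under Gaussian noise, the minimax risk for the common function is asymptotically Pinsker's bound with the sample size $ns$ replaced by $s(n-\mathrm{df}_n)$, where $\mathrm{df}_n$ is given by a variational problem in a single sub-population. The formula holds if the covariate is symmetric or the slopes are smoother than the intercept, and it can fail otherwise. In the same two cases, linear estimators are strictly suboptimal for fixed $n$, although all parameter sets are ellipsoids. They may need up to $\pi^2$ times as many sub-populations, and never more. For any bounded centered covariate, the oracle risk is attainable if and only if $n\to\infty$, however fast $s$ grows.

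*MSC 2020 subject classifications:* Primary 62G08, 62C20; secondary 62C12.

## 1. Introduction

A dataset is often massive because it has very many sources, each of which may be small. The sources share some features and differ in others. Lu, Cheng and Liu (2016) describe this situation by the varying coefficient model

$$Y_{ij}=g(X_{ij})+Z_{ij}\beta_j(X_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,s,\tag{1.1}$$

where $Z$ is centered and independent of $X$. Their oracle rule states that an average of local kernel ridge estimators of $g$ has the same limit distribution as an estimator that knows every $\beta_j$. With $N=ns$, their Corollary B.3 requires at least $s=o(N^{1/2})$.

The oracle rule identifies a range in which heterogeneity is free. We ask *how many observations it costs in general*. The question cannot be seen at the level of rates, since regressing $Y$ on $X$ in the pooled sample is always rate optimal. We therefore study the exact constant in the minimax integrated risk over a Sobolev ball, with $\beta_1,\dots,\beta_s$ arbitrary elements of a ball in a reproducing kernel Hilbert space (RKHS). Our findings are as follows.

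(a) *Exact price.* Each sub-population loses $\mathrm{df}_n$ of its $n$ observations, where $\mathrm{df}_n$ depends neither on $s$ nor on the Sobolev ball (Theorem 4.1).

(b) *Oracle rule.* The oracle risk is attainable if and only if $n\to\infty$. No upper bound on $s$ is needed (Corollary 4.2).

(c) *Linear estimators.* For fixed $n$ they are all inefficient, by a factor of at most $\pi^2$ in sample size. This factor is sharp (Theorem 4.3).

(d) *Degrees of freedom.* For large $n$, $\mathrm{df}_n$ is equivalent to the trace of the minimax linear filter for one slope function (Theorem 4.4).

Results (a) and (c) assume that $Z$ is symmetric or that the slopes are smoother than $g$. Some such condition is needed. A skewed $Z$ lets the slopes imitate fluctuations of $g$, and the risk can then be strictly larger (Proposition 5.1). In that remaining case we do not obtain the exact constant for fixed $n$. We obtain upper and lower bounds on the price that agree to first order as $n\to\infty$.

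Oracle rules for partially linear models were given by Zhao, Cheng and Liu (2016) and Wang et al. (2019), again under upper bounds on $s$. For homogeneous data, Liu, Shang and Cheng (2018) show that averaged splines of order $m$ are rate optimal when $s=o(N^{2m/(2m+1)}/\log N)$, which essentially reaches the limit for averaging found by Shang and Cheng (2017). For a mean curve observed with subject-specific deviations, Cai and Yuan (2011) and Li (2026) give rates. For clustered data, Wang (2003) and Chen, Fan and Jin (2008) show how a linear smoother should use the within-cluster covariance. As far as we know, no exact constant over all estimators was available for (1.1).

We use several classical ideas. Pinsker's (1980) bound was extended to heteroscedastic noise by Efromovich and Pinsker (1996), and to a given non-Gaussian likelihood, through Fisher information, by Efromovich (1996). Incidental parameters (Neyman and Scott, 1948) were treated through their empirical distribution by Bickel and Klaassen (1986) and Strasser (1996), for a finite-dimensional target. Least favorable Fisher information goes back to Huber (1964), and the van Trees approach to Pinsker's bound appears in Belitser and Levit (1995). The additional difficulty in (1.1) is that a score computed under an estimated distribution of the slopes is in general biased, and averaging over sub-populations does not remove this bias. We show that the bias either vanishes or is smoother than $g$, so that it can be subtracted at negligible cost.

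Section 2 recalls Pinsker's bound and defines the information carried by a sub-population. Section 3 gives the assumptions and the estimator. The minimax theory is in Section 4 and examples are in Section 5. Proofs are collected in the appendices.

**Notations:** We write $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_{\sup}$ for the $L^2$, $L^4$ and supremum norms on $[0,1]$. The trigonometric basis is $\phi_0=1$, $\phi_k=\sqrt2\cos(2\pi kx)$, $\phi_{-k}=\sqrt2\sin(2\pi kx)$, $k\ge1$. For an integer $m\ge1$, $H^m$ is the Sobolev space on $[0,1]$, with $\|g\|_m^2=\|g\|^2+\|g^{(m)}\|^2$, and $H_0^m$ is its periodic subspace. The relation $a\sim b$ means $a/b\to1$, and $\preceq$ is the positive semidefinite order. Constants $C$ may change from line to line.

## 2. Background

### 2.1. Pinsker's Bound

Let $\mathcal G=\{g\in H_0^m:\|g\|_m^2\le L\}$. In white noise of variance $t\to0$, the minimax risk over $\mathcal G$ is equivalent to

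$$\mathcal R(t)=P_mL^{\frac1{2m+1}}t^{\frac{2m}{2m+1}},\qquad P_m=(2m+1)^{\frac1{2m+1}}\Big(\frac m{\pi(m+1)}\Big)^{\frac{2m}{2m+1}}.$$

Pinsker's weights are

$$w_k(t)=\big(1-(|k|/K_t)^m\big)_+,\qquad K_t^{2m+1}=\frac{L(m+1)(2m+1)}{2m(2\pi)^{2m}t}.$$

Their squared bias $\sum_k(1-w_k)^2\langle g,\phi_k\rangle^2$ is at most $L(2\pi K_t)^{-2m}$ on $\mathcal G$. Riemann sums give

$$L(2\pi K_t)^{-2m}+t\sum_kw_k^2\sim t\sum_kw_k\sim\mathcal R(t),\qquad t\sum_{k\ne0}(2\pi k)^{2m}\frac{w_k}{1-w_k}\to L.\tag{2.1}$$

We also use the matrix inequality of Van Trees (1968). Suppose that $\theta$ has a compactly supported $C^1$ density with Fisher information matrix $\mathbf J$. Suppose that the data follow a smooth model whose Fisher information $\mathbf F$ does not depend on $\theta$. Then every estimator satisfies

$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^T\succeq(\mathbf F+\mathbf J)^{-1}.\tag{2.2}$$

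### 2.2. Information in a Sub-population

Let $\mathcal H\ne\{0\}$ be an RKHS with a continuous kernel on $[0,1]^2$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its orthonormal eigenfunctions by $e_k$; sums over $k$ involve only positive eigenvalues. For $M>0$, the ball $\mathcal B=\{\beta:\|\beta\|_{\mathcal H}\le M\}$ is compact in $C[0,1]$. Hence the set $\mathcal P$ of probability measures on $\mathcal B$ is weakly compact.

Consider one sub-population with $g$ removed and standard normal noise:

$$U=(X_i,Z_i)_{i\le n},\qquad V=\big(Z_i\beta(X_i)+\epsilon_i\big)_{i\le n}.$$

If $\beta$ is drawn from $\nu\in\mathcal P$, let $P_\nu$ be the law of $(U,V)$ and $p_\nu(v|u)$ the conditional density of $V$. We write $\mathbb E_\beta$ when $\nu$ is a point mass, and $\partial_i$ for $\partial/\partial v_i$. The score and information of the first observation are

$$\ell_\nu=-\partial_1\log p_\nu=v_1-z_1\mathbb E_\nu[\beta(x_1)\mid u,v],\qquad I_\nu(x)=\mathbb E_\nu[\ell_\nu^2\mid X_1=x].$$

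Integration by parts gives the identity of Brown (1971):

$$\mathbb E_\nu[\ell_\nu^2\mid U]=\mathbb E_\nu[\partial_1\ell_\nu\mid U]=1-Z_1^2\,\mathbb E_\nu\big[\mathrm{Var}_\nu(\beta(X_1)\mid U,V)\mid U\big].\tag{2.3}$$

Thus the information lost equals the Bayes risk of predicting the heterogeneous term. Define

$$\psi_\nu=\frac{\ell_\nu}{I_\nu(x_1)},\qquad\Lambda(\nu)=\int_0^1\frac{dx}{I_\nu(x)}.$$

For a continuous covariance kernel $\Sigma$, we use $P_\Sigma,\ell_\Sigma,I_\Sigma,\psi_\Sigma,\Lambda(\Sigma)$ for the same objects when $\beta$ is a centered Gaussian process with covariance $\Sigma$. With $\Omega=\mathbf I+(z_iz_l\Sigma(x_i,x_l))_{i,l\le n}$, we have

$$\ell_\Sigma=(\Omega^{-1}v)_1,\qquad I_\Sigma(x)=\mathbb E[(\Omega^{-1})_{11}\mid X_1=x].$$

Let $\Sigma_\nu(x,y)=\int\beta(x)\beta(y)\,d\nu(\beta)$. The main quantities of this paper are

$$\Lambda_n=\max_{\nu\in\mathcal P}\Lambda(\nu),\qquad\Lambda_n^{\rm lin}=\max_{\nu\in\mathcal P}\Lambda(\Sigma_\nu),$$

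together with $\mathrm{df}_n=n(1-1/\Lambda_n)$ and $\mathrm{df}_n^{\rm lin}=n(1-1/\Lambda_n^{\rm lin})$. The maxima exist by Lemma A.1.

## 3. Three-Step Estimation

In this section we construct an estimator that learns the distribution of the slopes across sub-populations, without estimating any one of them consistently.

### 3.1. Model Assumptions

**Assumption 3.1** (Covariate and Noise). All $X_{ij},Z_{ij},\epsilon_{ij}$ are mutually independent. The $X_{ij}$ are uniform on $[0,1]$ and the $\epsilon_{ij}$ are $N(0,1)$. The $Z_{ij}$ have a given common law with $|Z|\le c_z$, $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma_z^2>0$.

**Assumption 3.2** (Parameter Space). We have $g\in\mathcal G$ and $\beta_1,\dots,\beta_s\in\mathcal B$.

These two assumptions hold throughout. The slopes are deterministic and need not resemble each other. A known noise variance $\sigma^2$ is handled by dividing $Y$ by $\sigma$. The next assumption is imposed only where stated.

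**Assumption 3.3** (Symmetry or Smoothness). Either (i) $Z$ and $-Z$ have the same law, or (ii) $\mathcal B$ is bounded in $H^{m+1}$.

Case (i) allows any continuous kernel. Case (ii) covers polynomial kernels, Gaussian kernels and Sobolev kernels of order at least $m+1$.

### 3.2. Aggregation of Scores

Put $K=\lceil N^{1/(2m+1)}\rceil$ and $K_0=\lceil N^{1/(2m+2)}\rceil$. Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree at most $m$ on $K_0$ equal intervals, with kernel $\Pi(x,y)$.

Fix a measure-determining sequence of 1-Lipschitz functions $f_l(u,v)$ bounded by one, and set $\mathcal D(P,P')=\sum_{l\ge1}2^{-l}|Pf_l-P'f_l|$. For a function $\psi(u,v)$, let $\psi^{(i)}$ be $\psi$ with observations $1$ and $i$ interchanged.

Given $\eta\in(0,1/4)$, choose a set $S_1$ of $\lceil\eta s\rceil$ sub-populations uniformly at random. Let $S_2$ be its complement, and put $N_1=n|S_1|$ and $N_2=n|S_2|$.

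**Step 1.** (Pilot Estimation) Compute

$$\tilde g=\sum_{|k|\le K}\Big(\frac1{N_1}\sum_{j\in S_1}\sum_iY_{ij}\phi_k(X_{ij})\Big)\phi_k,$$

and the residual vectors $\tilde V_j=(Y_{ij}-\tilde g(X_{ij}))_{i\le n}$ for all $j$.

**Step 2.** (Learning the Heterogeneity) Let $\hat P$ be the empirical law of $(U_j,\tilde V_j)$, $j\in S_1$. Let $\hat\rho$ minimize $\mathcal D(\hat P,P_\rho)$ over a finite set $\mathcal N_\eta\subset\mathcal P$ of finitely supported priors, specified in Appendix B.2. Set $\psi=\psi_{\hat\rho}$ and $A=\Lambda(\hat\rho)$.

**Step 3.** (Aggregation) With $\psi_{ij}=\psi^{(i)}(U_j,\tilde V_j)$, compute

$$T_k=\frac1{N_2}\sum_{j\in S_2}\sum_i\psi_{ij}\phi_k(X_{ij}),\qquad\hat h=\frac1{N_2}\sum_{j\in S_2}\sum_i(\psi_{ij}-\tilde V_{ij})\,\Pi(X_{ij},\cdot),$$

and

$$\hat g=\sum_kw_k(A/N_2)\big(\langle\tilde g-\hat h,\phi_k\rangle+T_k\big)\phi_k.\tag{3.1}$$

The term $\hat h$ removes the smooth part of the bias of the score. Its variance is negligible because $K_0=o(K)$.

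**Theorem 3.4.** *Suppose Assumption 3.3 holds and $n$ is fixed. Let $\bar\nu=s^{-1}\sum_j\delta_{\beta_j}$. If $\eta\to0$ slowly enough as $s\to\infty$, then uniformly over $g\in\mathcal G$ and $\beta_1,\dots,\beta_s\in\mathcal B$,*

$$\mathbb E\|\hat g-g\|^2\le(1+o(1))\,\mathcal R\big(\Lambda(\bar\nu)/N\big).$$

The estimator pays only for the heterogeneity that is present. If all slopes happen to coincide, then $\Lambda(\bar\nu)=1$ by (2.3), even when $n=1$.

## 4. Minimax Theory

Define

$$R(n,s)=\inf_{\hat g}\ \sup_{g\in\mathcal G,\ \beta_1,\dots,\beta_s\in\mathcal B}\mathbb E\|\hat g-g\|^2.$$

Let $R^{\rm lin}(n,s)$ be the same quantity for estimators $\sum_{i,j}W_{ij}(\cdot)Y_{ij}$, where the functions $W_{ij}$ may depend on all covariates. This class contains pooled splines, generalized least squares smoothers and the averaged kernel ridge estimator of Lu, Cheng and Liu (2016), for any tuning that does not use the responses. An oracle who knows the slopes faces ordinary regression, with minimax risk equivalent to $\mathcal R(1/N)$.

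### 4.1. Exact Risk and Oracle Rule

**Theorem 4.1.** *Suppose Assumption 3.3 holds. As $N=ns\to\infty$, with no other condition on $n\ge1$ and $s\ge1$,*

$$R(n,s)\sim\mathcal R\Big(\frac{\Lambda_n}N\Big)=\mathcal R\Big(\frac1{s(n-\mathrm{df}_n)}\Big),\qquad R^{\rm lin}(n,s)\sim\mathcal R\Big(\frac{\Lambda_n^{\rm lin}}N\Big).$$

*Assumption 3.3 is not needed for the lower bounds, nor for the upper bounds when $n\to\infty$.*

**Corollary 4.2.** *With or without Assumption 3.3, as $N\to\infty$ we have $R(n,s)\sim\mathcal R(1/N)$ if and only if $n\to\infty$.*

So, as far as integrated risk is concerned, the model itself imposes no upper bound on $s$. Sub-populations of size $\log\log N$ are large enough.

### 4.2. Linear Estimators

Over an ellipsoid in Gaussian noise, linear estimators are usually asymptotically minimax. Here this fails for every fixed $n$.

**Theorem 4.3.** *For every $n\ge1$, every $\mathcal H$ and every $M>0$,*

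$$0<\Lambda_n-1<\Lambda_n^{\rm lin}-1\le\pi^2(\Lambda_n-1).$$

*In particular $1<\Lambda_n^{\rm lin}/\Lambda_n<\pi^2$. The supremum of this ratio over all models satisfying Assumptions 3.1–3.3 equals $\pi^2$.*

By Theorem 4.1, this ratio is the factor by which $s$ must increase for the best linear estimator to match (3.1). It can be compared with the factor $1.25$ that bounds the ratio of linear to nonlinear risk over ellipsoids in white noise (Donoho, Liu and MacGibbon, 1990). The gap arises because a linear estimator sees only second moments of the slopes. It must therefore guard against Gaussian slopes, which do not lie in a ball.

### 4.3. Degrees of Freedom

Let $\lambda_n>0$ solve $\sum_k\mu_k^{-1}(\sqrt{\mu_k}/\lambda_n-1)_+=n\sigma_z^2M^2$, and put

$$q_k=(1-\lambda_n/\sqrt{\mu_k})_+,\qquad\gamma_n=\sum_kq_k.$$

The $q_k$ are Pinsker's weights for estimating one slope function from its own sub-population.

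**Theorem 4.4.** *Suppose $\sup_k\|e_k\|_{\sup}<\infty$. As $n\to\infty$, we have $\gamma_n=o(n)$ and*

$$\mathrm{df}_n\sim\mathrm{df}_n^{\rm lin}\sim\gamma_n.$$

*Moreover, there are numbers $\bar\Lambda_n=1+(1+o(1))\gamma_n/n$ such that, for each fixed large $n$ and without Assumption 3.3,*

$$\limsup_{s\to\infty}R^{\rm lin}(n,s)/\mathcal R(\bar\Lambda_n/N)\le1.$$

Together with the lower bound in Theorem 4.1, this shows that the price is $\gamma_n$ observations per sub-population to first order, whether or not $Z$ is symmetric. For the three usual RKHS families we obtain the following.

- **Finite rank kernel (with rank $r$):** $\mathrm{df}_n\to r$.
- **Exponentially decaying kernel (with $\mu_k\asymp e^{-\alpha k^p}$):** $\mathrm{df}_n\sim(\alpha^{-1}\log n)^{1/p}$.
- **Polynomially decaying kernel (with $\mu_k\sim(\pi k)^{-2m'}$):** $\mathrm{df}_n\sim P_{m'}(n\sigma_z^2M^2)^{1/(2m'+1)}$.

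The first line is the classical rule of one observation per nuisance parameter. In the last, the Pinsker constant of the slopes appears inside the Pinsker bound for the intercept.

## 5. Examples

### 5.1. Constant Slopes

Let $Z=\pm1$ with equal probabilities, and let $\mathcal B$ consist of the constants in $[-M,M]$. Denote by $\varrho(a)$ the minimax quadratic risk for a $N(\theta,1)$ observation with $|\theta|\le a$, which is also the largest Bayes risk.

The statistic $n^{-1/2}\sum_iZ_iV_i$ is sufficient and has law $N(\sqrt n\beta,1)$. Hence (2.3) and its Gaussian analogue give, for every $n$,

$$\mathrm{df}_n=\varrho(M\sqrt n),\qquad\mathrm{df}_n^{\rm lin}=\frac{nM^2}{1+nM^2}.$$

Bickel (1981) proved that $\varrho(a)=1-\pi^2a^{-2}+o(a^{-2})$ as $a\to\infty$. For $n=1$ it follows that

$$\Lambda_1^{\rm lin}/\Lambda_1=(1+M^2)(1-\varrho(M))\to\pi^2\quad\text{as }M\to\infty.\tag{5.1}$$

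### 5.2. Smoothing Spline Regression

Let $\mathcal H=H_0^m$ with norm $\|\cdot\|_m$, so that the intercept and the slopes are equally smooth. For symmetric $Z$, Theorem 4.1 gives the exact constant for all $n$. For skewed $Z$, the same formula can be false.

**Proposition 5.1.** *In this example, fix $n$ and suppose $\mathbb EZ^3\ne0$. For every sufficiently small $M>0$,*

$$\liminf_{s\to\infty}R(n,s)/\mathcal R(\Lambda_n/N)>1.$$

Observations with small $|Z|$ are the least disturbed by heterogeneity, so the efficient score gives them more weight. After this reweighting a skewed $Z$ is no longer centered, and a fluctuation shared by all slopes partly hides a fluctuation of $g$.

## APPENDIX A: PROPERTIES OF THE INFORMATION

A *linear score* is a function $\psi=\sum_ic_i(u)v_i$ with continuous coefficients and $\mathbb E[c_1\mid X_1]=1$. Each $\psi_\Sigma$ is a linear score. For any linear score, $\mathbb E_\nu\psi^2=\mathbb E_{\Sigma_\nu}\psi^2$.

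**Lemma A.1.** *(a) The function $\ell_\nu-v_1$ and the first two $v$-derivatives of $\ell_\nu$ are bounded and jointly continuous in $(\nu,u,v)$. The coefficients of $\ell_{\Sigma_\nu}$ are jointly continuous in $(\nu,u)$. The functions $I_\nu(x)$ and $I_{\Sigma_\nu}(x)$ are jointly continuous, at most one, and bounded away from zero.*

*(b) For any linear score $\psi$,*

$$\mathbb E_\nu\psi^2=\Lambda(\nu)+\mathbb E_\nu(\psi-\psi_\nu)^2,\tag{A.1}$$

*and the same holds with $\Sigma$ in place of $\nu$. Consequently $\Sigma\mapsto\Lambda(\Sigma)$ is concave, and*

$$1\le\Lambda_n\le\Lambda_n^{\rm lin}\le\max_{\beta\in\mathcal B}\mathbb E_\beta\psi^2.\tag{A.2}$$

PROOF. Up to sign, $\ell_\nu-v_1$ and its derivatives are posterior cumulants of the bounded variables $z_i\beta(x_i)$. Continuity follows from compactness of $\mathcal B$ and dominated convergence. For $\Sigma_\nu$ we use $\Omega\succeq\mathbf I$. Since $\mathbb E[V_1\ell\mid X_1]=1$ for both kinds of score, Cauchy–Schwarz bounds the information from below.

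Integration by parts gives $\mathbb E_\nu[\psi\ell_\nu\mid X_1]=1$. Hence $\mathbb E_\nu\psi\psi_\nu=\Lambda(\nu)=\mathbb E_\nu\psi_\nu^2$, which is (A.1). The Gaussian case is identical. It shows that $\Lambda(\Sigma)$ is the minimum of $\mathbb E_\Sigma\psi^2$ over linear scores, a minimum of affine functions of $\Sigma$. This gives concavity and the last inequality in (A.2). Taking $\psi=\psi_{\Sigma_\nu}$ in (A.1) gives $\Lambda(\nu)\le\Lambda(\Sigma_\nu)$. □

The next lemma supplies nearly Gaussian priors inside an ellipsoid.

**Lemma A.2.** *Fix $0<B'<B$. Let $Q$ be a positive definite matrix, of any dimension, with $\operatorname{tr}Q\le B'$ and operator norm at most $\delta$. There is a smooth density supported in $\{\xi^TQ\xi\le B\}$ whose Fisher information is $\preceq(1+o(1))\mathbf I$ as $\delta\to0$, uniformly in $Q$.*

PROOF. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $(B+B')/2$ and zero above $B$. Multiply the standard Gaussian density by $\chi(\xi^TQ\xi)^2$ and normalize. Under the Gaussian law, $\xi^TQ\xi$ has mean at most $B'$ and variance at most $2\delta B'$, so $\mathbb E\chi^2\to1$. The information in a unit direction $e$ is

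$$\frac{\mathbb E(4\chi'\,e^TQ\xi-\chi\,e^T\xi)^2}{\mathbb E\chi^2}\le\frac{(1+4\delta\sup|\chi'|)^2}{\mathbb E\chi^2}.\qquad\square$$

**Lemma A.3.** *Let $\nu\in\mathcal P$ be the law of a finite sum $\sum_k\xi_kf_k$. Suppose $\xi$ has a compactly supported $C^1$ density with Fisher information $\preceq\alpha\mathbf I$, where $\alpha\ge1$. With $\Sigma(x,y)=\sum_kf_k(x)f_k(y)$,*

$$\Lambda(\nu)-1\ge(\Lambda(\Sigma)-1)/\alpha.$$

PROOF. Given $U$, we have $V=F\xi+\epsilon$ with $F_{ik}=Z_if_k(X_i)$. Apply (2.2) to the posterior mean of $\xi$ and use (2.3):

$$\mathbb E_\nu[\ell_\nu^2\mid U]\le\big(\mathbf I-F(F^TF+\alpha\mathbf I)^{-1}F^T\big)_{11}=\big((\mathbf I+FF^T/\alpha)^{-1}\big)_{11}.$$

Thus $\Lambda(\nu)\ge\Lambda(\Sigma/\alpha)$. Concavity and $\Lambda(0)=1$ finish the proof. □

## APPENDIX B: UPPER BOUNDS

In this appendix $n$ is fixed and $r_N=N^{-m/(2m+1)}$. All bounds are uniform over $g$ and the slopes.

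### B.1. Analysis of a Fixed Score

Call $\psi$ *regular* if two conditions hold. First, $\psi$ is continuous and has bounded continuous first and second $v$-derivatives. Second, the functions

$$b_\beta(x)=\mathbb E_\beta[\psi\mid X_1=x],\qquad\beta\in\mathcal B,$$

form a bounded subset of $H^{m+1}$.

**Lemma B.1.** *Under Assumption 3.3, $\psi_\rho$ and $\psi_{\Sigma_\rho}$ are regular for every finitely supported $\rho\in\mathcal P$.*

PROOF. By Lemma A.1, only $b_\beta$ needs attention. Let $\ell$ and $I$ denote either score and its information.

In case (i), the map $(z_1,v_1)\mapsto(-z_1,-v_1)$ preserves the law of $(U,V)$ given $X_1$, under every $\beta$. It also preserves $p_\rho$ and $p_{\Sigma_\rho}$, so it changes the sign of $\ell$. Hence $b_\beta=0$.

In case (ii), let $\beta^1,\dots,\beta^J$ be the atoms of $\rho$. Substituting $V_1=Z_1\beta(x)+\epsilon_1$ gives

$$\mathbb E_\beta[\ell\mid X_1=x]=F_\beta\big(\beta(x),\beta^1(x),\dots,\beta^J(x)\big),\qquad I(x)=G\big(\beta^1(x),\dots,\beta^J(x)\big).$$

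The functions $F_\beta$ and $G$ are smooth, with derivatives bounded on bounded sets uniformly in $\beta$. Indeed, each derivative of the integrand is a polynomial in $\epsilon$, bounded variables, and either the posterior weights or the entries of $\Omega^{-1}$.

A bounded subset of $H^{m+1}$ is bounded in $C^m$, and the chain rule of order $m+1$ is linear in the highest derivatives. Both displayed functions are therefore bounded in $H^{m+1}$. So is their ratio, because $I$ is bounded below. □

**Lemma B.2.** *Let $d=g-\tilde g$. Then $\mathbb E\|d\|^2\le Cr_N^2/\eta$, with $C$ independent of $\eta$. For fixed $\eta$,*

$$\mathbb E\|d\|^4=O(r_N^4),\qquad\mathbb E\|d\|_4^4=o(r_N^2),\qquad\mathbb E\|d\|_{\sup}\to0.$$

PROOF. Since $\mathbb E[Y\mid X]=g(X)$, we can write $d=d_0-W$, where $d_0$ is the Fourier tail of $g$ and $W$ is centered. We have $\|d_0\|\le Cr_N$ and $\|d_0\|_{\sup}\le C\sqrt Kr_N$.

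Given $S_1$, $W$ is an average of $N_1$ independent centered elements of $L^2$ whose norms have fourth moments at most $CK^2$. Hence $\mathbb E\|W\|^4\le C(K/N_1)^2$. Also $\|W\|_{\sup}\le C\sqrt K\|W\|$. The claims follow from $\|d\|_4^4\le\|d\|_{\sup}^2\|d\|^2$ and $Kr_N^2\to0$. □

Let $\mathbb E_2$ be expectation given $S_1$ and its data. Let $\nu_2$ be the empirical distribution of the slopes in $S_2$.

**Lemma B.3.** *Fix a regular $\psi$ and $A>0$. Put $a(x)=\mathbb E_{\nu_2}[\partial_1\psi\mid X_1=x]$ and $c=\mathbb E_{\nu_2}\psi^2$. The estimator (3.1) satisfies*

$$\big(\mathbb E_2\|\hat g-g\|^2\big)^{1/2}\le\big\{\max(1,c/A)\,\mathcal R(A/N_2)\big\}^{1/2}+\|a-1\|_{\sup}\|d\|+o(1)(r_N+\|d\|)+C\|d\|_4^2,$$

*where $C$ and the $o(1)$ term are deterministic.*

PROOF. We have $\tilde V=V+(d(X_i))_{i\le n}$. Define

$$h(x)=\mathbb E_{\nu_2}[\psi(U,\tilde V)\mid X_1=x]-d(x).$$

Then $\mathbb E_2T_k=\langle d+h,\phi_k\rangle$ and, since $\mathbb EZ=0$, $\mathbb E_2\hat h=\Pi h$. Let $S$ be the contraction that multiplies the $k$th Fourier coefficient by $w_k$. We obtain

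$$\hat g-g=\Big\{Sg-g+\sum_kw_k(T_k-\mathbb E_2T_k)\phi_k\Big\}+S(h-\Pi h)-S(\hat h-\Pi h).\tag{B.1}$$

We bound these terms from right to left.

*The last term.* We have $\|\Pi(x,\cdot)\|^2\le CK_0$, and $\psi$ grows at most linearly. Independence across sub-populations gives

$$\mathbb E_2\|\hat h-\Pi h\|^2\le C(1+\|d\|^2)K_0/N=o(r_N^2)(1+\|d\|^2).$$

*The middle term.* Taylor's formula gives

$$h(x)=\int b_\beta(x)\,d\nu_2(\beta)+(a(x)-1)d(x)+\int_0^1H(x,y)d(y)\,dy+O\big(d(x)^2+\|d\|^2\big),$$

where $H(x,y)=\sum_{l\ge2}\mathbb E_{\nu_2}[\partial_l\psi\mid X_1=x,X_l=y]$.

By regularity, the first term lies within $CK_0^{-m-1}=o(r_N)$ of the range of $\Pi$. By compactness of $\mathcal B$, the kernels $H$ are equicontinuous over $\nu_2$, so the third term lies within $o(1)\|d\|$ of that range. Hence

$$\|h-\Pi h\|\le\|a-1\|_{\sup}\|d\|+o(1)(r_N+\|d\|)+C\|d\|_4^2.$$

*The first term.* Its mean squared norm is $\|Sg-g\|^2+\sum_kw_k^2\mathrm{Var}_2T_k$. Put $G(x,y)=\sum_kw_k^2\phi_k(x)\phi_k(y)$. Then $G(x,x)=\sum_kw_k^2$ and $\iint G^2\le CK$. Moreover,

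$$\sum_kw_k^2\mathrm{Var}_2T_k\le N_2^{-2}\sum_{j\in S_2}\sum_{i,l}\mathbb E_2\big[\psi_{ij}\psi_{lj}G(X_{ij},X_{lj})\big].$$

The terms with $i=l$ contribute at most $(\sqrt c+C\|d\|)^2\sum_kw_k^2/N_2$. Since $\mathbb E_2\psi_{ij}^4\le C(1+\|d\|_4^4)$, Cauchy–Schwarz bounds the others by

$$C(1+\|d\|_4^2)\sqrt K/N=o(r_N^2)(1+\|d\|_4^2).$$

The lemma follows from (2.1), (B.1) and Minkowski's inequality. □

### B.2. Proof of Theorem 3.4

First fix $\eta$. For $\rho,\nu\in\mathcal P$, let

$$\Delta(\rho,\nu)=\big\|\mathbb E_\nu[\partial_1\psi_\rho\mid X_1=\cdot\,]-1\big\|_{\sup}+|\mathbb E_\nu\psi_\rho^2-\Lambda(\nu)|+|\Lambda(\rho)-\Lambda(\nu)|.$$

This function is continuous and vanishes whenever $P_\rho=P_\nu$. By compactness, there is $\delta>0$ such that $\mathcal D(P_\rho,P_\nu)\le3\delta$ implies $\Delta(\rho,\nu)\le\eta$. Choose $\mathcal N_\eta$ so that every $P_\nu$ is within $\delta$ of some $P_\rho$ with $\rho\in\mathcal N_\eta$. The prior itself need not be identifiable.

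Replacing $\tilde g$ by $g$ moves $\hat P$ by at most $\sqrt n\|d\|_{\sup}$ in $\mathcal D$. After this replacement, each $\hat Pf_l$ has mean $P_{\bar\nu}f_l$ and variance at most $2/|S_1|$. Therefore the event $\mathcal E=\{\mathcal D(\hat P,P_{\bar\nu})\le\delta\}$ has probability tending to one. On $\mathcal E$, we have $\Delta(\hat\rho,\bar\nu)\le\eta$.

For large $s$, the total variation distance between $\nu_2$ and $\bar\nu$ is at most $2\eta$. So on $\mathcal E$,

$$\|a-1\|_{\sup}+|c-\Lambda(\bar\nu)|+|A-\Lambda(\bar\nu)|\le C\eta,$$

where $C$ does not depend on $\eta$, by Lemma A.1(a).

By Lemma B.1, Lemma B.3 applies to each of the finitely many possible scores. Off $\mathcal E$, its right side is at most $C_\eta(r_N+\|d\|+\|d\|_4^2)$. By Lemma B.2 and Cauchy–Schwarz, this contributes $o(r_N^2)$ to the risk. On $\mathcal E$, the term $\|a-1\|_{\sup}\|d\|$ has root mean square at most $C\sqrt\eta\,r_N$. Altogether,

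$$\big(\mathbb E\|\hat g-g\|^2\big)^{1/2}\le\mathcal R(\Lambda(\bar\nu)/N)^{1/2}+\big(C\sqrt\eta+o(1)\big)r_N.$$

A diagonal choice of $\eta\to0$ completes the proof. □

### B.3. Linear Scores

**Lemma B.4.** *If $\psi$ is a regular linear score and $A=\max_\beta\mathbb E_\beta\psi^2$, then $R^{\rm lin}(n,s)\le(1+o(1))\mathcal R(A/N)$ as $s\to\infty$.*

PROOF. Use a deterministic $S_1$ and omit Step 2. Then (3.1) is linear in the responses, $a\equiv1$ and $c\le A$. Apply Lemmas B.2 and B.3, and let $\eta\to0$. □

One family of linear scores is regular without Assumption 3.3. Let $\hat\beta$ be a linear estimator with continuous coefficients, computed from observations $2,\dots,n$ of $(U,V)$. The score $\psi=v_1-z_1\hat\beta(x_1)$ satisfies

$$\partial_1\psi=1,\qquad b_\beta=0,\qquad\mathbb E_\beta\psi^2=1+\sigma_z^2\,\mathbb E_\beta\|\hat\beta-\beta\|^2.\tag{B.2}$$

For example, estimate $\langle\beta,e_k\rangle$ for $k\le D$ by the average of $\sigma_z^{-2}Z_iV_ie_k(X_i)$, and set the other coefficients to zero. This gives

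$$\max_\beta\mathbb E_\beta\|\hat\beta-\beta\|^2\le M^2\mu_{D+1}+CD/n,\tag{B.3}$$

with $C$ independent of $n$ and $D$.

## APPENDIX C: PROOFS FOR THE MINIMAX THEORY

### C.1. A General Lower Bound

**Lemma C.1.** *Fix $n$ and $|\kappa|<1/c_z$. Suppose we observe $s$ independent copies of $(U,Y)$, where*

$$Y_i=(1+\kappa Z_i)g(X_i)+V_i,$$

*and $(U,V)$ has law $P_\nu$ or $P_\Sigma$, with score $\ell$. Put $I(x)=\mathbb E[(1+\kappa Z_1)^2\ell^2\mid X_1=x]$. For each $\varepsilon>0$ there are priors on $\mathcal G$ whose Bayes risks are eventually at least*

$$(1-\varepsilon)\,\mathcal R\Big(N^{-1}\int_0^1\frac{dx}{I(x)}\Big).$$

*These priors are supported on trigonometric polynomials whose lowest frequency tends to infinity.*

PROOF. Fix a small $\eta>0$. Choose a positive trigonometric polynomial $\omega$ with $\omega^2I\le1$ and $A:=\int\omega^2\ge(1-\eta)\int I^{-1}$. Put $t=A/N$, $w_k=w_k(t)$ and $\mathcal K=\{k:\eta K_t\le|k|<K_t\}$. Consider

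$$g=\omega\sum_{k\in\mathcal K}\theta_k\phi_k,\qquad\theta_k=\tau_k\xi_k,\qquad\tau_k^2=\frac{w_k}{N(1-w_k)}.$$

*The prior.* Write $\|g\|_m^2=\xi^TQ\xi$. By Leibniz's rule, uniformly on $\mathcal K$,

$$\|\omega\phi_k\|_m^2+\|\omega\phi_{-k}\|_m^2\sim2A(2\pi k)^{2m}.$$

The frequencies below $\eta K_t$ carry a positive fraction of the last sum in (2.1). Hence $\operatorname{tr}Q$ converges to a limit smaller than $L$. The operator norm of $Q$ is at most $CK_t^{2m}\max_k\tau_k^2=O(K_t^{2m}/N)\to0$. Lemma A.2 thus gives a prior supported in $\mathcal G$ whose information for $\theta$ is $\preceq(1+o(1))\operatorname{diag}(\tau_k^{-2})$.

*The data.* The model is a location family, so its information does not depend on $\theta$. In the direction $G=\sum_{k\in\mathcal K}\alpha_k\phi_k$ it equals

$$N\int I\omega^2G^2+N(n-1)\iint B(x,y)G(x)G(y)\,dx\,dy,$$

where, for $n\ge2$,

$$B(x,y)=\omega(x)\omega(y)\,\mathbb E\big[(1+\kappa Z_1)(1+\kappa Z_2)\ell^{(1)}\ell^{(2)}\mid X_1=x,X_2=y\big].$$

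The kernel $B$ is fixed and square integrable. The sum of its squared Fourier coefficients over $\mathcal K\times\mathcal K$ therefore tends to zero. So the information of the data is $\preceq(1+o(1))N\mathbf I$.

*The risk.* Project any estimator onto the span of $\{\omega\phi_k:k\in\mathcal K\}$, which does not increase its loss. By (2.2), the error matrix of its coefficients is $\succeq(1-o(1))\operatorname{diag}(w_k/N)$, because $N+\tau_k^{-2}=N/w_k$. Taking the trace against the Gram matrix, the Bayes risk is at least

$$(1-o(1))\sum_{k\in\mathcal K}\frac{w_k}N\|\omega\phi_k\|^2=(1-o(1))\,t\sum_{k\in\mathcal K}w_k\ge(1-C\eta-o(1))\,\mathcal R(t).$$

Choosing $\eta$ small proves the lemma. □

### C.2. Proofs of Theorem 4.1 and Corollary 4.2

By passing to subsequences, we may assume that $n$ is fixed or that $n\to\infty$.

*Lower bounds for fixed $n$.* Draw the slopes independently from a maximizer of $\Lambda(\nu)$ and apply Lemma C.1 with $\kappa=0$. This bounds $R(n,s)$.

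For $R^{\rm lin}$, let $\nu^*$ maximize $\Lambda(\Sigma_\nu)$. We may symmetrize $\nu^*$, since this does not change $\Sigma_{\nu^*}$. Draw the slopes independently from $\nu^*$. The average risk of a linear estimator depends only on the first two moments of the responses given $g$ and the covariates. It is therefore unchanged when $P_{\nu^*}$ is replaced by $P_{\Sigma_{\nu^*}}$, and Lemma C.1 applies again.

*Upper bounds for fixed $n$.* The bound for $R(n,s)$ follows from Theorem 3.4. For $R^{\rm lin}$, take $\beta\in\mathcal B$ and put $\nu_t=(1-t)\nu^*+t\delta_\beta$ and $\psi_t=\psi_{\Sigma_{\nu_t}}$. Lemma A.1(b) gives

$$\Lambda_n^{\rm lin}\ge\Lambda(\Sigma_{\nu_t})=(1-t)\mathbb E_{\nu^*}\psi_t^2+t\,\mathbb E_\beta\psi_t^2\ge(1-t)\Lambda_n^{\rm lin}+t\,\mathbb E_\beta\psi_t^2.$$

So $\mathbb E_\beta\psi_t^2\le\Lambda_n^{\rm lin}$ for $t>0$, and by continuity also for $t=0$. Approximate $\nu^*$ by finitely supported $\rho$. The coefficients of $\psi_{\Sigma_\rho}$ converge uniformly to those of $\psi_0$, so Lemmas B.1 and B.4 give the upper bound.

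*The case $n\to\infty$.* By (A.2), (B.2) and (B.3), both $\Lambda_n$ and $\Lambda_n^{\rm lin}$ tend to one. Setting all slopes to zero gives $R(n,s)\ge(1-o(1))\mathcal R(1/N)$, by Lemma C.1 applied to $N$ groups of size one.

Conversely, given $\varepsilon>0$, choose $n_0$ for which a score of the form (B.2) has $\max_\beta\mathbb E_\beta\psi^2\le1+\varepsilon$. Cut each sub-population into blocks of size $n_0$, discarding $o(N)$ observations in total. Treat the blocks as separate sub-populations. Lemma B.4 gives $R^{\rm lin}(n,s)\le(1+o(1))\mathcal R((1+\varepsilon)/N)$. This proves the theorem.

Finally, a prior with two atoms $\pm\beta\ne0$ has $\Lambda(\nu)>1$ by (2.3). Thus $\Lambda_n>1$ for every $n$. The lower bound along a subsequence with constant $n$ proves the necessity in Corollary 4.2, and the case $n\to\infty$ proves the sufficiency. □

### C.3. Proof of Theorem 4.3

We have just seen that $\Lambda_n>1$. Suppose that $\Lambda_n=\Lambda_n^{\rm lin}$, and let $\nu$ attain $\Lambda_n$. Then (A.1) forces $\psi_\nu=\psi_{\Sigma_\nu}$ almost everywhere. For almost every $u$, the function $\ell_\nu-v_1$ is then both linear and bounded in $v$, hence zero. By (2.3) this gives $I_\nu\equiv1$, a contradiction.

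Next let $\rho\in\mathcal P$ be finitely supported, and diagonalize its second moment operator in $\mathcal H$. This gives $\Sigma_\rho(x,y)=\sum_kf_k(x)f_k(y)$, where the $f_k$ are orthogonal in $\mathcal H$ and $\sum_k\|f_k\|_{\mathcal H}^2\le M^2$.

Let the $\xi_k$ be independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, as in Bickel (1981). This density has Fisher information $\pi^2$. By orthogonality, $\sum_k\xi_kf_k\in\mathcal B$. Lemma A.3 yields

$$\Lambda(\Sigma_\rho)-1\le\pi^2(\Lambda_n-1).$$

Finitely supported priors are dense in $\mathcal P$, so the same bound holds for $\Lambda_n^{\rm lin}-1$. Sharpness is (5.1). □

### C.4. Proof of Theorem 4.4

The equation defining $\lambda_n$ can be written in two ways:

$$\sum_k\frac{q_k}{\mu_k(1-q_k)}=n\sigma_z^2M^2,\qquad\sum_kq_k(1-q_k)=n\sigma_z^2M^2\lambda_n^2.\tag{C.1}$$

The first gives $\gamma_n\le D+n\sigma_z^2M^2\mu_{D+1}$ for every $D$, so $\gamma_n=o(n)$. Also $\lambda_n\to0$, so $\gamma_n$ tends to the rank of the kernel, finite or infinite.

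*Upper bound.* Use $\lceil\sqrt n\rceil$ of the observations $2,\dots,n$ to compute a linear pilot $\tilde\beta$ with $\max_\beta\mathbb E_\beta\|\tilde\beta-\beta\|^2\to0$, as in (B.3). From the remaining $n'\sim n$ of these observations, compute

$$y_k=\langle\tilde\beta,e_k\rangle+\frac1{n'\sigma_z^2}\sum_iZ_i\big(V_i-Z_i\tilde\beta(X_i)\big)e_k(X_i).$$

Given the pilot, $y_k$ is unbiased for $\langle\beta,e_k\rangle$. Since the eigenfunctions are bounded, its variance is at most $(1+C\|\tilde\beta-\beta\|^2)/(n'\sigma_z^2)$. By (C.1), the estimator $\hat\beta=\sum_kq_ky_ke_k$ has risk at most

$$M^2\lambda_n^2+(1+o(1))\frac{\sum_kq_k^2}{n\sigma_z^2}=(1+o(1))\frac{\gamma_n}{n\sigma_z^2}.$$

Let $\bar\Lambda_n=\max_\beta\mathbb E_\beta\psi^2$ for the corresponding score (B.2). Then

$$\Lambda_n\le\Lambda_n^{\rm lin}\le\bar\Lambda_n\le1+(1+o(1))\gamma_n/n,$$

and Lemma B.4 gives the stated bound on $R^{\rm lin}$.

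*Lower bound.* Fix small $\eta,\delta>0$. Put $q_k'=(1-\eta)q_k$ and $\tau_k^2=q_k'/\{n\sigma_z^2(1-q_k')\}$. By (C.1), $\sum_k\tau_k^2/\mu_k\le(1-\eta)M^2$.

Retain the indices with $0<\tau_k^2/\mu_k\le\delta$. At most $M^2/\delta$ indices with $q_k>0$ are discarded. For a finite rank kernel none is discarded eventually, because $\tau_k^2\le1/(\eta n\sigma_z^2)$. In both cases the retained $q_k'$ sum to $(1-\eta-o(1))\gamma_n$. The sums below run over retained indices.

Let $\Sigma(x,y)=\sum_k\tau_k^2e_k(x)e_k(y)$, and let $F_i=(Z_i\tau_ke_k(X_i))_k$. The ridge regression identity gives

$$(\Omega^{-1})_{11}=\min_\theta\Big\{(1-F_1^T\theta)^2+\sum_{i\ge2}(F_i^T\theta)^2+|\theta|^2\Big\}.$$

Moving the expectation over $F_2,\dots,F_n$ inside the minimum can only increase the value. Since $\mathbb E\sum_{i\ge2}(F_i^T\theta)^2\le n\sigma_z^2\sum_k\tau_k^2\theta_k^2$, we obtain

$$I_\Sigma(x)\le\mathbb E\frac1{1+Z^2\zeta(x)},\qquad\zeta(x)=\frac1{n\sigma_z^2}\sum_kq_k'e_k(x)^2.$$

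As $\|\zeta\|_{\sup}\le C\gamma_n/n\to0$, it follows that $\Lambda(\Sigma)-1\ge(1-\eta-o(1))\gamma_n/n$.

Apply Lemma A.2 with $Q=\operatorname{diag}(\tau_k^2/\mu_k)$ and $B=M^2$, and then Lemma A.3 with $f_k=\tau_ke_k$. Letting $n\to\infty$, $\delta\to0$ and $\eta\to0$, in that order, gives $\liminf n(\Lambda_n-1)/\gamma_n\ge1$. Since $\mathrm{df}_n=n(\Lambda_n-1)/\Lambda_n$, and similarly for $\mathrm{df}_n^{\rm lin}$, the theorem follows. □

It remains to evaluate $\gamma_n$ for the three families. The finite rank case was noted above, and the polynomial case is the Riemann sum calculation in (2.1).

In the exponential case, the second identity in (C.1) gives $n\lambda_n^2\le C\log^{1/p}(1/\lambda_n)$. The first gives $1/\mu_k\le Cn$ for the largest $k$ with $\mu_k\ge4\lambda_n^2$. Since $\log\mu_{k+1}\sim\log\mu_k$, these imply $\log(1/\lambda_n^2)\sim\log n$. With $k_n=(\alpha^{-1}\log n)^{1/p}$, we get $q_k\to1$ uniformly for $k\le(1-\varepsilon)k_n$, and eventually $q_k=0$ for $k\ge(1+\varepsilon)k_n$. Hence $\gamma_n\sim k_n$.

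### C.5. Proof of Proposition 5.1

Let $M\le1$, and put $s_\nu(x)=\mathrm{Var}_\nu\,\beta(x)$. The $v$-gradient of the posterior mean of $\beta(x_1)$ consists of posterior covariances, so it is $O(M^2)$. The posterior mean thus has variance $O(M^4)$ given $U$. By (2.3), uniformly in $\nu$ and $U$,

$$\mathbb E_\nu[\ell_\nu^2\mid U]=1-Z_1^2s_\nu(X_1)+O(M^4).$$

Let $\Lambda(\nu,\kappa)$ denote $\int I^{-1}$ in Lemma C.1. The last display gives

$$\Lambda(\nu,0)=1+\sigma_z^2\int s_\nu+O(M^4),\qquad\partial_\kappa\Lambda(\nu,0)=2\,\mathbb EZ^3\int s_\nu+O(M^4).$$

Let $\nu$ attain $\Lambda_n$. Comparison with the uniform prior on the two constants $\pm M$ shows that $\int s_\nu\ge M^2-O(M^4)$. Hence $\partial_\kappa\Lambda(\nu,0)\ne0$ for all small $M$. Fix such an $M$.

Put $y=\kappa^2L/M^2$, and let $\nu_y$ be the law of $(1-y)\beta$ under $\nu$. Differentiation under the expectation shows that the information is Lipschitz in this scale factor. Therefore

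$$\Lambda(\nu_y,\kappa)=\Lambda_n+\kappa\,\partial_\kappa\Lambda(\nu,0)+O(\kappa^2).$$

Choose a small $\kappa$ for which this exceeds $\Lambda_n$. By continuity, there is a finitely supported $\rho$ on $(1-y)\mathcal B$ with $\Lambda(\rho,\kappa)>\Lambda_n$.

Draw $g$ from the prior of Lemma C.1, draw $\beta_j^0$ independently from $\rho$, and set $\beta_j=\beta_j^0+\kappa g$. The frequencies of $g$ tend to infinity and $\rho$ has finitely many atoms. So the $H^m$ inner product of $g$ and $\beta_j^0$ tends to zero uniformly, and for large $s$,

$$\|\beta_j\|_m^2\le(1-y)^2M^2+\kappa^2L+o(1)=(1-y+y^2)M^2+o(1)\le M^2.$$

This prior is thus supported in the parameter space, and the data follow the model of Lemma C.1. That lemma gives $R(n,s)\ge(1-o(1))\mathcal R(\Lambda(\rho,\kappa)/N)$, which proves the proposition. □
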